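\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\XX{\mathcal{X}}
\def\FF{\mathcal{F}}

\begin{document}

\title{The limits of testing random consideration\\ with marginal data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azrieli and Rehbeck (2022) test the independent random consideration set model on marginal frequencies of menus and choices by checking a system of inequalities for each of the $n!$ preference orders. We prove lower bounds that match this test. For almost every distribution of menus, each of its inequalities must occur as a factor in any characterization by polynomial inequalities. This determines the least total degree of a characterization exactly; it is asymptotic to $\frac{\sqrt e}{4}2^n n!$. Under the Exponential Time Hypothesis, no test runs in time $2^{o(n\log n)}$ times a polynomial in the length of the data, even if menus have at most two alternatives, or if their distribution is arbitrarily close to uniform. Testing up to a small constant tolerance is NP-hard. Finally, when all menus of size one or two occur, we give an explicit share of the outside option below which the preference is identified. This share is the exact threshold for exchangeable menu distributions.
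\end{abstract}

\section{Introduction}

Evidence of limited attention usually comes from comparing choices across menus. In the independent random consideration set (IRCS) model of Manzini and Mariotti (2014), an agent notices each available alternative with some probability and picks the best one she notices. If choice probabilities are observed menu by menu, two simple axioms characterize the model, and $a$ is revealed better than $b$ when removing $a$ helps $b$. Aggregate sales records do not allow such comparisons. Azrieli and Rehbeck (2022), henceforth AR, ask what can still be said when the analyst knows only the distribution $\mu$ of menus and the distribution $\lambda$ of choices.

For random utility their answer is a system of linear inequalities, one for each menu. For the IRCS model it has a different form. Given a preference order, they recover the consideration probabilities one at a time and check that none exceeds one. The data are consistent with the model if at least one of the $n!$ orders passes. They also prove that, when $\mu$ has full support, the order is identified if the share of the outside option is below some positive constant, which their argument does not compute. One would like a shorter characterization, a faster test, and the value of the constant. This paper determines how much can be gained in each direction.

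We begin with identification. Suppose that all menus with one or two alternatives have positive probability. We give an explicit share of the outside option below which a greedy rule finds the only order that can fit the data. When $\mu$ is exchangeable this share is exactly where identification first fails. For the uniform distribution it is $1/(3(2^n-1))$, and no $\mu$ has a threshold as large as $2/(n(n+1))$.

Our main result concerns characterizations. We allow any logical combination of polynomial inequalities in $\lambda$, with coefficients that depend on $\mu$ in any way. For almost every $\mu$, every inequality in AR's test, once its denominators are cleared, divides one of the polynomials used. Their characterization therefore has the least possible total degree, which is
\begin{equation}\tag{$*$}\label{eqn-intro}
L(n)=n+\sum_{k=2}^{n}2^{k-2}\frac{n!}{(n-k)!}\;\sim\;\frac{\sqrt e}{4}\,2^n n!.
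\end{equation}
With ten alternatives this is about $1.5\times10^9$, while random utility needs at most $1022$ linear inequalities. The result uses no assumption from complexity theory.

A model without short axioms might still have a fast test, so we next consider algorithms. It is NP-hard to distinguish data that fit the model from data at a fixed small distance from it. Moreover, under the Exponential Time Hypothesis, the $2^{O(n\log n)}$ running time of trying all orders is optimal in the worst case, up to the constant in the exponent. This holds when menus have at most two alternatives. It also holds when $\mu$ is arbitrarily close to uniform, although for the uniform distribution itself it is enough to sort the alternatives by their shares.

The hardness results rest on one observation. An alternative that is ranked low has fewer chances to be chosen, so it needs a higher consideration probability to reach its observed share. The recovered probabilities therefore keep a record of the order, and alternatives at the bottom can be used to check conditions on that record.

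\subsection{Literature review}

The closest work is Section 6 of AR, whose Proposition 7 and Corollaries 3 and 4 are the results described above. All our references are to the August 2022 version of that paper. We know of no earlier lower bound for their test and no explicit value for their threshold. Gallego and Li (2024) give a fast algorithm for estimating the IRCS model from transaction data, in which each sale is linked to its menu. Dardanoni et al.\ (2020) and Kops et al.\ (2026) study identification from aggregate choices, but their object is the distribution of types in a population.

Computational hardness of rationalization has been shown for deterministic choice by Apesteguia and Ballester (2010), Demuynck (2011), and de Clippel and Rozen (2021), among others. Lower bounds of order $2^{n\log n}$ are known for some other problems about permutations; see Kim and Gon\c{c}alves (2013) and Cygan et al.\ (2017). We borrow from the latter the device of guessing how often each value is used. We also use the standard encoding of satisfiability as a sum problem, as in P\u{a}tra\c{s}cu and Williams (2010).

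The principle that a description of a set must vanish on its boundary is classical in real algebraic geometry. See Helton and Vinnikov (2007) for convex sets and Kubjas et al.\ (2015) for a statistical model. Our contribution on this side is to find the components of the boundary of the IRCS model and their degrees.

\section{Preliminaries}

Let $X$ be a set of $n\ge2$ alternatives and let $\XX$ be the collection of its non-empty subsets. An outside option $x^*$ is always available, and we omit it when writing or counting the elements of a menu. A dataset is a pair $(\mu,\lambda)\in\Delta(\XX)\times\Delta(X\cup\{x^*\})$. We use $(\lambda(a))_{a\in X}$ as coordinates for $\lambda$.

As in AR's Proposition 7, we assume throughout that $\mu(\{a\})>0$ for all $a\in X$. We call $\mu$ \emph{rich} when also $\mu(\{a,b\})>0$ for all $a\ne b$, and \emph{exchangeable} when $\mu(A)$ depends only on $|A|$. Write $W(a)$ for the probability that $a$ is available and $W(a,b)$ for the probability that both $a$ and $b$ are.

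\begin{definition}
A strict order $\succ$ on $X$ \emph{rationalizes} $(\mu,\lambda)$ when there is $\gamma\in[0,1]^X$ such that, for all $a\in X$,
\begin{equation}\label{eqn-model}
\lambda(a)=\gamma_aD_a,\qquad\text{where}\quad D_a=\sum_{A\ni a}\mu(A)\prod_{b\in A:\,b\succ a}(1-\gamma_b).
\end{equation}
The dataset is \emph{rationalizable} when some order rationalizes it.
\end{definition}

Note that $D_a\ge\mu(\{a\})>0$ and that
\begin{equation}\label{eqn-outside}
\lambda(x^*)=\sum_{A\in\XX}\mu(A)\prod_{a\in A}(1-\gamma_a).
\end{equation}
Equation (\ref{eqn-model}) is unaffected if $\mu$ and $(\lambda(a))_{a\in X}$ are multiplied by the same positive number. We may therefore specify a dataset by \emph{weights} on menus and on alternatives, to be divided by the total weight of the menus.

A \emph{list} is a non-empty sequence $\sigma=(a_1,\ldots,a_k)$ of distinct alternatives. When its proper initial segments $\sigma_i=(a_1,\ldots,a_i)$ all satisfy $t_{\sigma_i}\le1$, define recursively
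\[
t_\sigma=\lambda(a_k)\Big[\sum_{A\ni a_k}\mu(A)\prod_{i<k:\,a_i\in A}(1-t_{\sigma_i})\Big]^{-1}.
\]
Solving (\ref{eqn-model}) from the best alternative downward gives AR's test.

\begin{lemma}[AR, Proposition 7]\label{lemma-AR}
The order $a_1\succ\cdots\succ a_n$ rationalizes $(\mu,\lambda)$ if and only if $t_{(a_1,\ldots,a_k)}\le1$ for $k=1,\ldots,n$. In that case $\gamma$ is unique and $\gamma_{a_k}=t_{(a_1,\ldots,a_k)}$.
\end{lemma}

\section{Identification}

Let $\bar\delta(\mu)$ be the infimum of $\lambda(x^*)$ over all $\lambda$ such that two different orders rationalize $(\mu,\lambda)$. This is the best possible constant in AR's Corollary 4. We bound it using
\[
s=\min_{a}\mu(\{a\})\qquad\text{and}\qquad
\rho=\min_{a,b,S}\frac{\mu(\{A:\ a,b\in A,\ A\cap S=\emptyset\})}{\mu(\{A:\ b\in A,\ A\cap S=\emptyset\})},
\]
where $a\ne b$ and $S\subseteq X\setminus\{a,b\}$. If $\mu$ is rich then $\rho>0$.

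The \emph{greedy rule} builds an order from the top. At each step it appends to the current list $\sigma$, initially empty, a remaining alternative $b$ with the largest $t_{(\sigma,b)}$. It rejects the data if this number exceeds one.

\begin{proposition}\label{prop-id}
Suppose that $\mu$ is rich.
\begin{enumerate}
\item If $(\mu,\lambda)$ is rationalizable and $\lambda(x^*)<s\rho/(1+\rho)$, then the greedy rule finds the only order that rationalizes it. Hence $\bar\delta(\mu)\ge s\rho/(1+\rho)$.
\item If $\mu$ is exchangeable, then $\bar\delta(\mu)=s\rho/(1+\rho)$.
\item For all $a\ne b$, $\bar\delta(\mu)\le\big[\mu(\{a\})^{-1}+\mu(\{b\})^{-1}+\mu(\{a,b\})^{-1}\big]^{-1}$. In particular, $\bar\delta(\mu)<2/(n(n+1))$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, let $(\succ,\gamma)$ satisfy (\ref{eqn-model}). By (\ref{eqn-outside}) we have $s(1-\gamma_a)\le\lambda(x^*)$, so $\gamma_a>1/(1+\rho)$ for all $a$. Let $\sigma$ be a possibly empty initial segment of $\succ$, let $a$ be the next alternative, and let $b$ be a later one. Put
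\[
E_b=\sum_{A\ni b}\mu(A)\prod_{c\in A\cap\sigma}(1-\gamma_c),
\]
and let $E_{ab}$ be the same sum over menus that contain both $a$ and $b$. The product is the probability that $A$ misses a random set $S$ that includes each $c\in\sigma$ independently with probability $\gamma_c$. Averaging the definition of $\rho$ over $S$ gives $E_{ab}\ge\rho E_b$. Since $a\succ b$, we have $\lambda(b)\le D_b\le E_b-\gamma_aE_{ab}$. Therefore
\[
t_{(\sigma,b)}=\frac{\lambda(b)}{E_b}\le1-\rho\gamma_a<\frac1{1+\rho}<\gamma_a=t_{(\sigma,a)}.
\]
The greedy rule thus selects $a$, with no tie. By induction its output is $\succ$.

For part 2, let $a,b,S$ attain $\rho$. Rank the elements of $S$ first, then $a$, then $b$, then the rest. Set $\gamma_a=1/(1+\rho)$ and all other consideration probabilities equal to one. Let $E$ be the probability that $a$ is available and no element of $S$ is, which is the same for $b$. Then
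\[
\lambda(a)=\frac{E}{1+\rho},\qquad\lambda(b)=E-\frac{\rho E}{1+\rho}=\frac E{1+\rho},\qquad\lambda(x^*)=\frac{s\rho}{1+\rho}.
\]
Both $\mu$ and $\lambda$ are invariant under exchanging $a$ and $b$, so the order with $a$ and $b$ exchanged also rationalizes the data.

For part 3, let $h$ be the stated bound. Rank all other alternatives above $a$ and $b$, in a fixed order and with consideration probability one. Compare $a\succ b$ and $(\gamma_a,\gamma_b)=(1-h/\mu(\{a\}),1)$ with $b\succ a$ and $(\gamma_a,\gamma_b)=(1,1-h/\mu(\{b\}))$. Both give $\lambda(x^*)=h$ and the same shares outside $\{a,b\}$. The two shares of $b$ are
\[
\mu(\{b\})+\frac{\mu(\{a,b\})h}{\mu(\{a\})}\qquad\text{and}\qquad\big(\mu(\{b\})+\mu(\{a,b\})\big)\Big(1-\frac h{\mu(\{b\})}\Big),
\]
which are equal by the definition of $h$. So the two distributions of choices coincide. Finally, one of the $n(n+1)/2$ menus of size at most two has probability at most $2/(n(n+1))$, and we can choose $a,b$ so that it is $\{a\}$ or $\{a,b\}$.
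\end{proof}

\begin{example}
Let each alternative be available independently with probability $p\in(0,1)$, conditional on the menu being non-empty. Then $\rho=p$ and
\[
\bar\delta(\mu)=\frac{p^2(1-p)^{n-1}}{(1+p)(1-(1-p)^n)}.
\]
For $p=1/2$ the distribution is uniform and the threshold is $1/(3(2^n-1))$, which is $1/9$ in AR's Example 2. For $p=1/n$ it is asymptotic to $1/((e-1)n^2)$. The order $n^{-2}$ in part 3 is therefore the right one.
\end{example}

\section{Polynomial characterizations}

Axioms for stochastic choice typically compare sums, products and ratios of probabilities, and join the comparisons by logical connectives. The next definition covers every finite system of this kind.

\begin{definition}
Fix $\mu$. A finite family $\FF$ of non-zero real polynomials in $(\lambda(a))_{a\in X}$ is a \emph{characterization} when the signs ($+$, $0$ or $-$) of its members at $\lambda$ determine whether $(\mu,\lambda)$ is rationalizable. It is a \emph{local characterization} when, for some $\eta>0$, this is true among those $\lambda$ with $\lambda(x^*)<\eta$. The \emph{size} of $\FF$ is the sum of the degrees of its members.
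\end{definition}

To put AR's test in this form we clear denominators. For a list $\sigma=(a_1,\ldots,a_k)$ write $\lambda_i=\lambda(a_i)$ and define recursively
\begin{equation}\label{eqn-poly}
M_k=\prod_{i<k}N_i,\qquad
N_k=\sum_{A\ni a_k}\mu(A)\prod_{\substack{i<k\\a_i\in A}}P_i\prod_{\substack{i<k\\a_i\notin A}}N_i,\qquad
P_k=N_k-\lambda_kM_k.
\end{equation}
Here $M_k$ and $N_k$ involve only $\lambda_1,\ldots,\lambda_{k-1}$. We write $P_\sigma$ for $P_k$. For instance,
\[
P_{(a)}=W(a)-\lambda(a),\qquad P_{(a,b)}=W(a)W(b)-W(a,b)\lambda(a)-W(a)\lambda(b).
\]

If $P_i(\lambda)\ge0$ for all $i<k$, then induction gives $N_k\ge\mu(\{a_k\})M_k>0$ and $1-t_\sigma=P_k/N_k$. By Lemma \ref{lemma-AR}, an order rationalizes $(\mu,\lambda)$ exactly when $P_\sigma(\lambda)\ge0$ for all its initial segments $\sigma$. So the family $\{P_\sigma\}$, indexed by all lists, is a characterization. The next proposition says that no part of it can be avoided.

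\begin{proposition}\label{prop-main}
The following hold for almost every $\mu\in\Delta(\XX)$, and also for every $\mu$ whose support is exactly the collection of menus of size one or two.
\begin{enumerate}
\item The polynomials $P_\sigma$ are irreducible, and no two are proportional.
\item Each $P_\sigma$ divides a member of every local characterization.
\item The least size of a characterization, local or not, is the number $L(n)$ in (\ref{eqn-intro}). It is attained by $\{P_\sigma\}$.
\end{enumerate}
\end{proposition}

In particular, for these $\mu$ every characterization contains a polynomial of degree at least $2^{n-2}$. Axioms of bounded degree, like those of Manzini and Mariotti for conditional data, cannot characterize the marginals for all $n$, however many of them are used.

\begin{proof}
We use two algebraic lemmas, both proved in the Appendix.

\begin{lemma}\label{lemma-degree}
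Suppose that $\mu$ is rich. For a list of length $k\ge2$, both $N_k$ and $P_k$ have degree $2^{k-2}$, and this is also their degree in $\lambda_1$. Different lists have non-proportional polynomials $P_\sigma$.
\end{lemma}

\begin{lemma}\label{lemma-irreducible}
Every $P_\sigma$ is irreducible for almost every $\mu$, and for every rich $\mu$ that is supported on menus of size at most two.
\end{lemma}

Almost every $\mu$ is rich, so part 1 follows. For part 2, let $\FF$ be a local characterization with constant $\eta$, and let $G$ be the product of its members. Fix $\sigma=(a_1,\ldots,a_k)$ and extend it to an order $a_1\succ\cdots\succ a_n$. Let $\lambda^0$ be generated by this order with $\gamma_{a_k}=1$ and all other consideration probabilities equal to $1-\epsilon$, where $0<\epsilon<\min\{\eta,\bar\delta(\mu)\}$. Such an $\epsilon$ exists by Proposition \ref{prop-id}.

All shares in $\lambda^0$ are positive, and $\lambda^0(x^*)\le\epsilon$ by (\ref{eqn-outside}). Hence no other order rationalizes $(\mu,\lambda^0)$. At $\lambda^0$ we have $M_k>0$, $P_k=0$, and $P_j=\epsilon N_j>0$ for $j\ne k$. The set of distributions that a given order rationalizes is a continuous image of $[0,1]^X$, so it is compact. Thus $\lambda^0$ has an open neighborhood $U$ in the interior of the simplex on which $\lambda(x^*)<\eta$, $M_k>0$, $P_j>0$ for $j\ne k$, and no other order rationalizes the data. On $U$, therefore,
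\[
(\mu,\lambda)\text{ is rationalizable}\quad\Longleftrightarrow\quad\lambda_k\le N_k/M_k.
\]

Every point of $U$ with $P_k=0$ is rationalizable and is a limit of points that are not. If $G$ were non-zero at such a point, all signs in $\FF$ would be constant near it, which is impossible. So $G$ vanishes on $U\cap\{P_k=0\}$.

Dividing by $P_k$ in the variable $\lambda_k$ gives $M_k^eG=QP_k+R$, for some integer $e\ge0$ and polynomials $Q,R$, where $R$ does not involve $\lambda_k$. The set $U\cap\{P_k=0\}$ contains the graph of $N_k/M_k$ over a non-empty open set of values of the other $n-1$ variables. Since $R$ vanishes there, $R=0$. The irreducible polynomial $P_k$ does not divide $M_k$, so it divides $G$, and hence a member of $\FF$. This proves part 2.

By parts 1 and 2, $\prod_\sigma P_\sigma$ divides $G$. The size of $\FF$ is thus at least $\sum_\sigma\deg P_\sigma$. There are $n!/(n-k)!$ lists of length $k$, so this sum is $L(n)$ by Lemma \ref{lemma-degree}. The asymptotic formula follows from $L(n)=n+2^{n-2}n!\sum_{j=0}^{n-2}2^{-j}/j!$.
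\end{proof}

Some distributions do have to be excluded. If availability is independent across alternatives, the test becomes a one-machine scheduling problem, which the rule of Jackson (1955) solves.

\begin{proposition}\label{prop-independent}
Let $\mu(A)=Z^{-1}\prod_{a\in A}p_a\prod_{a\notin A}(1-p_a)$, where $p\in(0,1)^X$ and $Z=1-\prod_a(1-p_a)$. An order $\succ$ rationalizes $(\mu,\lambda)$ if and only if
\[
\frac{\lambda(a)}{p_a}+\sum_{b\succ a}\lambda(b)\le\frac1Z\qquad\text{for all }a\in X.
\]
If some order does, then so does an order that ranks the alternatives by decreasing $\lambda(a)(1-p_a)/p_a$.
\end{proposition}

The proof is in the Appendix. For these $\mu$ there is a characterization by $n2^{n-1}$ linear polynomials.

\section{Computation}

Proposition \ref{prop-main} does not rule out fast algorithms. Indeed, it applies even to the region where the greedy rule works. We now consider arbitrary algorithms. The input is the list of menus in the support of $\mu$, together with rational values of $\mu$ and $\lambda$ written in binary. We denote its length by $I$.

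\subsection{Approximate tests}

Data contain noise, so an analyst might settle for a test that accepts rationalizable datasets and rejects only those that miss the model by a clear margin. Say that $(\mu,\lambda)$ is \emph{$\epsilon$-far} from the model when $\sum_{a\in X}|\lambda(a)-\lambda'(a)|\ge\epsilon$ for every $\lambda'$ such that $(\mu,\lambda')$ is rationalizable.

\begin{proposition}\label{prop-gap}
There is a constant $\epsilon_0>0$ such that it is NP-hard to distinguish rationalizable datasets from datasets that are $\epsilon_0$-far from the model. This holds even if menus have at most two alternatives, $\lambda(x^*)=1/80$, and all probabilities have a common denominator of at most $300n$.
\end{proposition}

The proof is in the Appendix. The last restriction means that the hard datasets can be the frequencies in a sample with at most 300 observations per alternative.

\subsection{Exact tests}

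NP-hardness leaves room for a test that takes $2^{O(n)}$ steps, such as a recursion over subsets of $X$. When $\mu$ has full support such a test would be polynomial in the length of the data. The next result excludes this under the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001). The hypothesis states that, for some $c>0$, satisfiability of 3-CNF formulas with $V$ variables cannot be decided in time $O(2^{cV})$.

\begin{proposition}\label{prop-ETH}
Rationalizability can be decided in time $2^{O(n\log n)}I^{O(1)}$. Under ETH it cannot be decided in time $2^{o(n\log n)}I^{O(1)}$, even on either of the following classes of datasets:
\begin{enumerate}
\item Menus have at most two alternatives and $\lambda(x^*)\le2^{-n}$.
\item $|(2^n-1)\mu(A)-1|\le\epsilon$ for all $A\in\XX$, where $\epsilon>0$ is any fixed constant.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Part 1 shows that a rarely chosen outside option is not enough to make the test easy; its share has to be compared with $\mu$, as in Proposition \ref{prop-id}. Part 2 shows that the sorting rule of Proposition \ref{prop-independent} has no efficient exact extension to any neighborhood of this form. It also implies that, under ETH, no test is polynomial in the length of a complete table of menu probabilities.

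\section{Final comments}

AR found that marginal data cannot separate random utility from unrestricted choice, while the IRCS model does restrict the marginals. Our results show that these restrictions are as complicated as their test suggests. For almost every menu distribution no polynomial characterization is smaller than theirs, and under ETH no algorithm improves on its worst-case exponent by more than a constant factor. Testing is easy when availability is independent, or when the outside share lies below the bound in Proposition \ref{prop-id}.

Several questions remain. The datasets behind Proposition \ref{prop-ETH} have probabilities with polynomially many digits, and we do not know whether the same exponent is needed when the common denominator is polynomial in $n$. We also do not know whether testing belongs to NP. An order is the natural certificate, but the direct way to verify it evaluates polynomials of degree $2^{n-2}$. Finally, it would be useful to describe all the menu distributions that are exceptions to Proposition \ref{prop-main}, since an analyst who controls availability could choose among them.

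\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Apesteguia, J. and M. A. Ballester (2010). The computational complexity of rationalizing behavior. \emph{Journal of Mathematical Economics} 46.
\item Azrieli, Y. and J. Rehbeck (2022). Marginal stochastic choice. arXiv preprint, August 2022.
\item Cygan, M., F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, and A. Soca{\l}a (2017). Tight lower bounds on graph embedding problems. \emph{Journal of the ACM} 64.
\item Dardanoni, V., P. Manzini, M. Mariotti, and C. Tyson (2020). Inferring cognitive heterogeneity from aggregate choices. \emph{Econometrica} 88.
\item de Clippel, G. and K. Rozen (2021). Bounded rationality and limited data sets. \emph{Theoretical Economics} 16.
\item Demuynck, T. (2011). The computational complexity of rationalizing boundedly rational choice behavior. \emph{Journal of Mathematical Economics} 47.
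\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45.
\item Gallego, G. and A. Li (2024). A random consideration set model for demand estimation, assortment optimization, and pricing. \emph{Operations Research} 72.
\item Helton, J. W. and V. Vinnikov (2007). Linear matrix inequality representation of sets. \emph{Communications on Pure and Applied Mathematics} 60.
\item Impagliazzo, R. and R. Paturi (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62.
\item Impagliazzo, R., R. Paturi, and F. Zane (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63.
\item Jackson, J. R. (1955). Scheduling a production line to minimize maximum tardiness. Research Report 43, Management Science Research Project, UCLA.
\item Kim, E. J. and D. Gon\c{c}alves (2013). On exact algorithms for the permutation CSP. \emph{Theoretical Computer Science} 511.
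\item Kops, C., P. Manzini, M. Mariotti, and I. Pasichnichenko (2026). Identifying behavioral types. arXiv:2602.10756.
\item Kubjas, K., E. Robeva, and B. Sturmfels (2015). Fixed points of the EM algorithm and nonnegative rank boundaries. \emph{Annals of Statistics} 43.
\item Manzini, P. and M. Mariotti (2014). Stochastic choice and consideration sets. \emph{Econometrica} 82.
\item P\u{a}tra\c{s}cu, M. and R. Williams (2010). On the possibility of faster SAT algorithms. \emph{Proceedings of SODA}.
\item Schaefer, T. J. (1978). The complexity of satisfiability problems. \emph{Proceedings of STOC}.
\end{list}

\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lemma-degree}}

\smallskip

The polynomial $N_1$ is constant and $P_1$ has degree one. For $k\ge2$, induction in (\ref{eqn-poly}) gives $\deg M_k\le2^{k-2}-1$ and $\deg N_k\le2^{k-2}$, and so $\deg P_k\le2^{k-2}$.

Fix $i\le k$ and set all variables other than $\lambda_i$ to zero. Then $P_j=N_j$ for $j\ne i$. For $j\le i$, it follows that $N_j=W(a_j)M_j$ is a positive constant. Hence $P_i=N_i(1-\lambda_i/W(a_i))$. For $j>i$, equation (\ref{eqn-poly}) now gives
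\[
N_j=M_j\Big(W(a_j)-\frac{W(a_i,a_j)}{W(a_i)}\lambda_i\Big),\qquad M_{j+1}=M_jN_j.
\]
The factor in parentheses has degree one because $\mu$ is rich. Its root exceeds $W(a_i)$ because $W(a_j)>W(a_i,a_j)$. Since $M_{i+1}$ is constant, the restricted $N_j$ has degree $2^{j-i-1}$ and does not vanish at $W(a_i)$. Taking $i=1$ shows that the upper bounds on $\deg N_k$ and $\deg P_k$ are attained in the variable $\lambda_1$.

We have also found the restriction of $P_\sigma$ to the axis of each variable $\lambda(a)$. If $a$ is not in $\sigma$, it is a non-zero constant. If $a=a_k$, it vanishes at $W(a)$. If $a=a_i$ with $i<k$, it has degree $2^{k-i-1}$ and does not vanish at $W(a)$. Thus any non-zero multiple of $P_\sigma$ determines the members of $\sigma$ and their positions.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-irreducible}}

\smallskip

In any factorization of $P_k=N_k-\lambda_kM_k$ into two polynomials, one factor is free of $\lambda_k$ and so divides both $N_k$ and $M_k$. It is therefore enough to show that $N_1,\ldots,N_n$ are pairwise coprime for every order.

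Suppose first that $\mu$ is rich and supported on menus of size at most two. Substituting $P_i=N_i-\lambda_iM_i$ in (\ref{eqn-poly}) gives
\[
N_k=W(a_k)M_k-\sum_{i<k}\mu(\{a_i,a_k\})\,\lambda_iM_i\prod_{j<k,\,j\ne i}N_j.
\]
Assume inductively that $N_1,\ldots,N_{k-1}$ are pairwise coprime, and let $f$ be an irreducible factor of $N_i$, where $i<k$. Then $f$ divides $M_k$ and every summand other than the $i$th. It does not divide $\lambda_i$, because $N_i$ is non-zero and free of that variable. By the induction hypothesis it divides neither $M_i$ nor any $N_j$ with $j<k$ and $j\ne i$. Since $\mu(\{a_i,a_k\})>0$, it does not divide the $i$th summand, and hence does not divide $N_k$.

Now let $\mu$ be any rich distribution, and fix an order and $2\le i<j$. By Lemma \ref{lemma-degree}, the total degree of $N_i$ equals its degree in $\lambda_1$. The same is then true of each of its factors, so every non-constant factor involves $\lambda_1$. Thus $N_i$ and $N_j$ are coprime if and only if their resultant with respect to $\lambda_1$ is a non-zero polynomial in the other variables.

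The degrees in $\lambda_1$ are the same for all rich $\mu$, so the coefficients of this resultant are fixed polynomials in $\mu$. By the first case, one of them is non-zero at the uniform distribution over menus of size at most two. Its zeros therefore form a null subset of $\Delta(\XX)$. There are finitely many orders and pairs $i<j$, and $N_1$ is a non-zero constant, so the lemma follows.

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-independent}}

\smallskip

Let $a_1\succ\cdots\succ a_n$, and suppose that the first $k-1$ inequalities of Lemma \ref{lemma-AR} hold. Independence gives $ZD_{a_j}=p_{a_j}\prod_{i<j}(1-p_{a_i}\gamma_{a_i})$ for $j\le k$. Together with $\lambda_j=\gamma_{a_j}D_{a_j}$ for $j<k$, this gives by induction
\begin{equation}\label{eqn-telescope}
\prod_{i<k}(1-p_{a_i}\gamma_{a_i})=1-Z\sum_{i<k}\lambda_i.
\end{equation}
So the next inequality, $\lambda_k\le D_{a_k}$, is the one in the proposition.

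With $r(a)=\lambda(a)(1-p_a)/p_a$, it reads $r(a_k)+\sum_{i\le k}\lambda_i\le1/Z$. If $r(a_k)<r(a_{k+1})$, exchange these two alternatives. Both of their new left-hand sides are at most the old left-hand side for $a_{k+1}$, and the others do not change. Finitely many exchanges sort the order.

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-gap}}

\smallskip

Consider 3-CNF formulas in which each clause has three different variables and each variable occurs in exactly five clauses. Feige (1998, Section 2.1) shows that, for some $\epsilon_1>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\epsilon_1$ of the clauses.

Take such a formula, with $V$ variables and $5V/3$ clauses. Create an alternative for each literal and each clause, so that $n=11V/3$. Give weight $1$ to each menu $\{\ell,\bar\ell\}$ of opposite literals, weight $3$ to $\{\ell,c\}$ whenever the literal $\ell$ occurs in the clause $c$, and weight $9$ to $\{c\}$. Give $\{\ell\}$ the weight that brings the total weight of menus containing $\ell$ to $19$; this weight is at least $3$. The choice weights are
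\[
\lambda(\ell)=18.05,\qquad\lambda(c)=9.15.
\]
The menus have total weight $52V$ and the alternatives have total weight $51.35V$. After normalization, $\lambda(x^*)=1/80$ and $1040V\le300n$ is a common denominator.

Suppose that the formula is satisfiable. Rank the true literals first, then the false literals, then the clauses. A true literal has $D_\ell=19$ and $\gamma_\ell=0.95$. A false literal has $D_\ell=18.05$ and $\gamma_\ell=1$. Each clause contains a true literal, so $D_c\ge9+3(0.05)=\lambda(c)$. This order rationalizes the data.

Suppose instead that every assignment violates a fraction $\epsilon_1$ of the clauses, and let $(\succ,\gamma)$ generate choice weights $\lambda'$. Call $\ell$ true when $\ell\succ\bar\ell$, and let $c$ be a violated clause. We claim that $|\lambda-\lambda'|>1/20$ at one of seven alternatives: $c$, its three literals, and their opposites.

If not, then $\lambda'(c)\ge9.1$ and $\lambda'\ge18$ at the six literals. Since $D_c\le18$, we have $\gamma_c>1/2$. A literal $\ell$ of $c$ ranked below $c$ would have $D_\ell<19-3/2<18$, so all three are ranked above $c$. Each of them is below its opposite, and $\gamma_{\bar\ell}\ge18/19$. Hence $D_\ell\le19-18/19=343/19$ and $\gamma_\ell\ge342/343$. But then $\lambda'(c)\le D_c\le9+9/343<9.1$, a contradiction.

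Each alternative is among the seven for at most five clauses. So $\sum_a|\lambda(a)-\lambda'(a)|\ge\epsilon_1V/60$ in weights. Dividing by $52V$ proves the proposition with $\epsilon_0=\epsilon_1/3120$.

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-ETH}}

\smallskip

For the upper bound, scale the data to integer weights and evaluate (\ref{eqn-poly}) for each of the $n!$ orders. By induction on $k$, the integers that arise have at most $2^{O(n)}I^{O(1)}$ digits.

Both lower bounds start from the following \emph{selection problem}. Given a $k\times k$ matrix $y$ of non-negative integers and an integer $T$, all with $O(k\log k)$ digits, can one entry be selected from each row so that the sum is $T$? The next lemma is standard, and we prove it for completeness.

\begin{lemma}\label{lemma-selection}
Under ETH, the selection problem cannot be solved in time $2^{o(k\log k)}$.
\end{lemma}

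\begin{proof}
By Impagliazzo, Paturi and Zane (2001), ETH implies that 3-CNF formulas with $V$ variables and $C$ clauses cannot be decided in time $2^{o(V+C)}$. We use a reduction of the kind introduced by Schaefer (1978). Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the requirements that exactly one literal is true in each of $(\bar\ell_1,v_1,v_2)$, $(v_2,\ell_2,v_3)$ and $(v_3,v_4,\bar\ell_3)$, where $v_1,\ldots,v_4$ are new variables. These can be met exactly when the clause is true.

Let $k$ be least with $k\lfloor\log_2k\rfloor\ge V+4C$, and split the variables into $k$ groups of size at most $\log_2k$. Row $i$ lists the assignments to group $i$, with repetitions to make its length $k$. The entry for an assignment is the number whose $h$th digit in base four counts the literals it makes true in the $h$th triple. Let $T$ have all $3C$ digits equal to one. No carries occur, so a selection sums to $T$ exactly when all the requirements are met. Finally, $k\log k=O(V+C)$.
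\end{proof}

\noindent\emph{Part 1.} Let $k\ge3$. Sort each row, and subtract its least entry from the row and from $T$, so that $0=y_{i1}\le\cdots\le y_{ik}$. Put $G=1+\sum_iy_{ik}$. We may assume $0\le T<G$, since otherwise the answer is no.

\smallskip

\emph{Step 1: An ordering problem.} Let $Y$ consist of the items $1,\ldots,k$ and the markers $z_1,\ldots,z_{k-1}$, and put $m=2k-1$. Define symmetric weights on pairs by
\[
w(i,z_j)=y_{i,j+1}-y_{ij},\qquad w(z_j,z_{j+1})=G,
\]
and zero otherwise. Let $\Omega\ge G$ be the sum of these weights. Given an order on $Y$, the \emph{load} of $a$ is $\ell_a=\sum_{b\succ a}w(a,b)$. Consider the $k+1$ constraints
\[
\ell_{z_1}\le G-1,\qquad\ell_{z_j}\le2G-1\ \ (2\le j\le k-1),\qquad\sum_{i=1}^k\ell_i\le T,\qquad-\sum_{i=1}^k\ell_i\le-T.
\]
The items contribute at most $G-1$ to the load of a marker. By induction on $j$, the marker constraints therefore hold exactly when $z_1\succ\cdots\succ z_{k-1}$. An item below exactly $j-1$ markers then has load $y_{ij}$, and the items can be placed independently. So some order satisfies all the constraints if and only if the selection problem has a solution.

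Every order satisfies $\sum_{a\in Y}\ell_a=\Omega$. Adding twice this identity to each constraint puts it in the form
\begin{equation}\label{eqn-load}
\sum_{a\in Y}\beta_{ca}\ell_a\le b_c,\qquad\beta_{ca}\in\{1,2,3\},\quad0\le b_c\le4\Omega,
\end{equation}
where $c$ ranges over a set $C$ of $k+1$ constraints.

\smallskip

\emph{Step 2: The dataset.} Let $X=Y\cup C$, so that $n=3k\ge9$. Put $H=2^n\Omega^2$ and $g_c=\Omega\sum_a\beta_{ca}-b_c$. Since $m\ge5$, we have $0\le g_c\le3n\Omega$. For $a,b\in Y$ and $c\in C$, give weight $w(a,b)$ to $\{a,b\}$, weight $4\Omega\beta_{ca}$ to $\{a,c\}$, and weight $H$ to $\{c\}$. Give $\{a\}$ the weight that brings the total weight of menus containing $a$ to $H$. This weight is positive because $2^n>12n+1$. The choice weights are
\[
\lambda(a)=H-\Omega\quad(a\in Y),\qquad\lambda(c)=H+4\Omega g_c/H\quad(c\in C).
\]
The menus have total weight $nH-\Omega$. Since $0\le4\Omega g_c/H<1$ and $|C|\le m-1$, the weight left for $x^*$ is between $0$ and $(m-1)\Omega$. After normalization, $\lambda(x^*)\le\Omega/H\le2^{-n}$. The dataset is computable in time polynomial in $k$.

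\smallskip

\emph{Step 3: Equivalence.} In any rationalization, $\gamma_c\ge H/(H+12n\Omega)\ge1/2$ for all $c\in C$. If $c\succ a$ for some $a\in Y$, then $D_a\le H-2\Omega<\lambda(a)$. So every rationalizing order ranks $Y$ above $C$.

Fix any order that ranks $Y$ above $C$, and run the recursion of Lemma \ref{lemma-AR}, writing $q_a=1-\gamma_a$. For $a\in Y$, induction gives $D_a=H-\sum_{b\succ a}w(a,b)\gamma_b\in[H-\Omega,H]$. Hence $0\le q_a\le\Omega/H$, and the test is passed at $a$. Moreover,
\[
q_a=\frac{\Omega-\ell_a+\sum_{b\succ a}w(a,b)q_b}{D_a}.
\]
Using $H\ge2\Omega$, this gives
\[
\Omega-\ell_a\le Hq_a\le\Big(\Omega-\ell_a+\frac{\Omega^2}H\Big)\frac H{H-\Omega}\le\Omega-\ell_a+\frac{4\Omega^2}H.
\]
For $c\in C$ we have $D_c=H+4\Omega\sum_a\beta_{ca}q_a$. So the test is passed at $c$ exactly when $\sum_a\beta_{ca}Hq_a\ge g_c$. The left-hand side exceeds the integer $\sum_a\beta_{ca}(\Omega-\ell_a)$ by an amount in $[0,12n\Omega^2/H]\subset[0,1)$. As $g_c$ is an integer, the test is passed at $c$ exactly when (\ref{eqn-load}) holds.

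The dataset is thus rationalizable if and only if the selection problem has a solution. Since $n=3k$, part 1 follows from Lemma \ref{lemma-selection}.

\medskip

\noindent\emph{Part 2.} We may take $\epsilon\le1/20$ rational and $k\ge2$. First guess how many rows select from each column, and form the $k\times k$ matrix that repeats each column that many times. There are at most $4^k$ guesses. This reduces the selection problem to $4^k$ instances of the following question: given $y$ and $T$, is there a permutation $\pi$ with $\sum_iy_{i\pi(i)}=T$?

\smallskip

\emph{Step 1: Interpolation.} Let $K=\{1,\ldots,k\}$ and
\[
u_j=\frac{3(k-j)+1}{3(k-j)+7}\qquad(j\in K).
\]
These numbers are distinct and lie in $(0,1)$. Define the multilinear polynomial
\[
F(q)=\sum_{i,j\in K}y_{ij}\,\frac{\prod_{l\ne i}(q_l-u_j)}{\prod_{h\ne j}(u_h-u_j)}=\sum_{B\subseteq K}f(B)\prod_{i\in B}q_i.
\]
If $q_i=u_{\pi(i)}$ for a permutation $\pi$, the fraction equals one when $\pi(i)=j$ and zero otherwise. So $F(q)=\sum_iy_{i\pi(i)}$. We may assume $|T|\le\sum_B|f(B)|$, since otherwise the answer is no.

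\smallskip

\emph{Step 2: The dataset.} Let $X=K\cup\{c,d\}$, so that $n=k+2$. Put $\theta=1/(3k+4)\ge2^{-n}$ and $\eta=\epsilon2^{-n}/(1+\sum_B|f(B)|)$. Define a distribution $\nu$ on all subsets of $X$ by setting, for $B\subseteq K$,
\begin{gather*}
\nu(B)=\nu(B\cup\{c,d\})=2^{-n},\\
\nu(B\cup\{d\})=2^{-n}+\eta f(B),\qquad\nu(B\cup\{c\})=2^{-n}-\eta f(B).
\end{gather*}
Give each non-empty menu $A$ the weight $\nu(A)$, and use the choice weights
\[
\lambda(i)=3\theta\quad(i\in K),\qquad\lambda(d)=2\theta+\eta T,\qquad\lambda(c)=\theta-\eta T.
\]
Note that $|\eta T|\le\theta/20$. The choice weights sum to $1-\theta$, which is at most the total menu weight $1-2^{-n}$. The normalized dataset belongs to the class in part 2, and it can be written down in time $2^kk^{O(1)}$.

\smallskip

\emph{Step 3: Equivalence.} Suppose that $(\succ,\gamma)$ rationalizes the data, and write $q=1-\gamma$. Any two values of $\nu$ have ratio at most $21/19$. Hence, for every $z\in X$,
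\[
\lambda(z)\le D_z\le\frac{21}{19}\sum_{A\not\ni z}\nu(A)\prod_{a\in A:\,a\succ z}q_a\le\frac{21}{19}\Big(\theta+\sum_{a:\,z\succ a}\lambda(a)\Big).
\]
The last inequality holds because the term in parentheses equals $1-\sum_{a\succeq z}\lambda(a)$, the probability under $\nu$ that nothing weakly better than $z$ is both available and considered. The worst alternative therefore has weight at most $21\theta/19$, so it is $c$. The second worst has weight at most $\frac{21}{19}(2.05)\theta<3\theta$, so it is $d$.

Now fix any order that ends with $d\succ c$, let $\pi(i)$ be the position of $i\in K$, and run the recursion of Lemma \ref{lemma-AR}. Under $\nu$, the set $A\cap K$ is uniformly distributed. The calculation leading to (\ref{eqn-telescope}), with $p_a=1/2$ and $Z=1$, shows that the alternative in position $j\le k$ has
\[
D=\frac{1-3(j-1)\theta}2=\frac{\theta(3(k-j)+7)}2.
\]
So the test is passed on $K$, with $q_i=u_{\pi(i)}$. The same calculation gives $\sum_{B\subseteq K}2^{-k}\prod_{i\in B}q_i=1-3k\theta=4\theta$.

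Put $\Phi=\eta F(q)=\eta\sum_iy_{i\pi(i)}$, so that $|\Phi|\le\theta/20$. Then $D_d=2\theta+\Phi$. The test is passed at $d$ exactly when $\Phi\ge\eta T$, and in that case $q_d=(\Phi-\eta T)/(2\theta+\Phi)$. Next, $D_c=\theta-\Phi+\theta q_d$, so
\[
D_c-\lambda(c)=-(\Phi-\eta T)\Big(1-\frac\theta{2\theta+\Phi}\Big).
\]
The last factor is positive. Both tests are therefore passed exactly when $\Phi=\eta T$, that is, when $\sum_iy_{i\pi(i)}=T$.

A test running in time $2^{o(n\log n)}I^{O(1)}$ would thus solve the selection problem in time $2^{O(k)}2^{o(k\log k)}$, contradicting Lemma \ref{lemma-selection}.

\end{document}
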